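# A zero-one law for the convergence of fixed-order stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic gradient descent without replacement (SGDo) that runs through an i.i.d. sample of size $N$ in a fixed order, with a constant learning rate, for infinitely many epochs. The loss need not be convex. We assume smooth dissipative updates, non-degenerate gradient noise, and ergodicity of SGD with infinite data. Let $\lambda$ be the top Lyapunov exponent of the latter algorithm. The following holds with probability tending to one as $N\to\infty$. If $\lambda<0$ and any two trajectories can be steered towards one common point, then there is exactly one stable one-epoch cycle, and SGDo converges to it. The law of this cycle approaches the stationary law of infinite-data SGD in total variation. If $\lambda>0$, then there is no such cycle, and the end-of-epoch iterates fail to converge from almost every initial point.

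For the diffusion model driven by epoched Brownian motion, we also find the exact limit law for every strongly convex risk with bounded Hessian. For dissipative Morse risks with bounded Hessian and isotropic noise, the expected number of stable cycles is asymptotic to the heat trace of the generator. Here the learning rate tends to zero and the epoch length to infinity, at any relative speed.

**Keywords.** Stochastic gradient descent without replacement; epoched Brownian motion; limit cycle; Lyapunov exponent; Kac-Rice formula.

# 1 Introduction

Let $z_0,z_1,\dots$ be i.i.d. data points or mini-batches, and let $f_z:\mathbb R^d\to\mathbb R$ be the loss incurred on $z$. Suppose that only the first $N$ of them are available and that we visit them in the same order in every epoch. With a constant learning rate $h$ this gives the *SGDo* iteration

$$\chi_{n+1}=\chi_n-h\nabla f_{z_{n \bmod N}}(\chi_n).\tag{1.1}$$

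Its counterpart with *infinite data* is the Markov chain

$$\tilde\chi_{n+1}=\tilde\chi_n-h\nabla f_{z_n}(\tilde\chi_n).\tag{1.2}$$

Ankirchner and Perko [1] model (1.1) in continuous time by repeating the increments of a Brownian motion $W$ with period $T=Nh$. For a general risk $V$ their model reads

$$dX_t=-\nabla V(X_t)\,dt+\sqrt h\,\sigma\,d\hat W^T_t,\qquad \hat W_t^T=W_{t-\lfloor t/T\rfloor T}+\lfloor t/T\rfloor W_T.\tag{1.3}$$

For linear regression they solve (1.3) explicitly and obtain a Gaussian limit with covariance proportional to $\coth(\kappa T/2)$, where $\kappa=\nabla^2V$. They leave open what happens for other losses.

We ask whether SGDo converges for a general loss, and to what. Once the sample is drawn, (1.1) iterates a single nonlinear map, the *epoch map*. If $Nh$ is large, this map is not a small perturbation of a gradient step. It may have many fixed points, and no fresh randomness is left to push the iterates out of a bad one.

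Our main result, Theorem 2.1, answers the question through the chain (1.2). Under smoothness, dissipativity, non-degeneracy and irreducibility assumptions, the probability that $\chi_{mN}$ converges as $m\to\infty$ tends to one or to zero as $N\to\infty$, for almost every initial point. The first case occurs if the top Lyapunov exponent of (1.2) is negative, and the second if it is positive. In the first case the epoch map has, with high probability, only one stable fixed point, however many local minima the risk has.

The proof rests on a transfer principle. With high probability, *all* stable fixed points of the epoch map behave like typical initial points for (1.2), although they are selected by looking at the whole sample. For the model (1.3) the underlying inequality becomes an identity. This yields Theorem 2.3, which extends the formula of [1] to smooth strongly convex risks and counts stable cycles for Morse risks at small learning rates.

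Earlier convergence results for SGDo mostly rely on convexity or on small steps. Gürbüzbalaban et al. [10] treat strongly convex objectives with decreasing learning rates, and Perko [19] does so for the diffusion model. The non-convex guarantees of Mishchenko et al. [15] bound gradient norms and require $Nh$ to be small.

The closest precedent for our convergent case is Neal's circular coupling [16]. He reruns a Markov chain with the same random numbers and shows that the resulting loop is nearly stationary if trajectories coalesce exactly. Invertible gradient steps never coalesce, and his theorem does not control other loops. In the expanding case, Dolgopyat, Fayad and Okunev [6] prove mixing estimates for periodically repeated random surface maps, over an exponentially long but finite range of repetitions. Our conclusion there is of a different kind: it concerns infinite time and any dimension. Ipsen and Forrester [12] use the Kac-Rice formula to count all fixed points of composed isotropic Gaussian maps. At a formal level, the link between periodic Langevin equations and supertraces goes back to Parisi and Sourlas [18].

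# 2 Main results

We treat (1.1) and (1.3) together. Let $\varphi_0,\varphi_1,\dots$ be i.i.d. random maps of $\mathbb R^d$, and set

$$\Phi_n=\varphi_{n-1}\circ\dots\circ\varphi_0,\qquad \chi_{n+1}=\varphi_{n\bmod N}(\chi_n).$$

For SGDo, $\varphi_n=\mathrm{id}-h\nabla f_{z_n}$. For (1.3), $\varphi_n$ is the solution map over $[nh,(n+1)h]$ of the equation driven by $W$, so that $\chi_n=X_{nh}$. Write $P^n(x,\cdot)$ for the law of $\Phi_n(x)$, and $B_r(x)$ and $B_r=B_r(0)$ for open balls.

Fix a closed set $\mathcal X\subseteq\mathbb R^d$ with $\varphi_0(\mathcal X)\subseteq\mathcal X$ almost surely. It may be all of $\mathbb R^d$. We use the following assumptions.

- **(A1)** Almost surely $\varphi_0$ is $C^1$ and $\det D\varphi_0\neq0$ Lebesgue-a.e. The constants $L_n=\sup_x\|D\varphi_n(x)\|$ satisfy $\mathbb E\log^+L_0<\infty$.
- **(A2)** There is $a\in[0,1)$ such that $b_n=\sup_x(|\varphi_n(x)|-a|x|)$ is integrable.
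- **(A3)** There is $k\in\mathbb N$, and for each $R$ a constant $K_R$, such that $P^k(x,A)\le K_R\operatorname{vol}(A)$ for all $x\in B_R$ and all Borel sets $A$.
- **(A4)** There is a probability measure $\pi$ on $\mathcal X$ such that $\tau_n(x):=\sup_A|P^n(x,A)-\pi(A)|\to0$ for all $x\in\mathcal X$.
- **(A5)** There is $o\in\mathcal X$ such that for all $x,y\in\mathcal X$ and $\epsilon>0$ we have $\mathbb P(\Phi_n(x),\Phi_n(y)\in B_\epsilon(o))>0$ for some $n$.

All five concern infinite-data SGD only. We verify them for generalized linear models in Section 5. By Harris' theorem [11], applied to a power of $P$ with Lyapunov function $|x|$, condition (A4) follows from (A2) and

$$\text{for each $R$ there are $n$ and a measure $\nu\ne0$ with }P^n(x,\cdot)\ge\nu\text{ for all }x\in\mathcal X\cap B_R.\tag{2.1}$$

Under (A3) and (A4) the measure $\pi$ is invariant and has a density. The top Lyapunov exponent is

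$$\lambda=\inf_{n\ge1}\frac1n\int\mathbb E\log\|D\Phi_n(x)\|\,\pi(dx)\in[-\infty,\infty).$$

A *cycle* is a fixed point $x\in\mathcal X$ of the epoch map $\Phi_N$. It is *stable* if all eigenvalues of $D\Phi_N(x)$ have modulus at most one. Let $S_N$ be the set of stable cycles. We write *w.h.p.* for "with probability tending to one as $N\to\infty$".

**Theorem 2.1.** *Assume (A1)–(A4).*

*(a) Suppose that $\lambda<0$ and that (A5) holds. There are random points $\xi_N$ such that, for every $\chi_0\in\mathcal X$ and $0<\beta<-\lambda$, w.h.p.*

$$S_N=\{\xi_N\}\qquad\text{and}\qquad|\chi_{mN}-\xi_N|\le e^{-\beta mN}\quad\text{for all }m\ge1.$$

*The law of $\xi_N$ converges to $\pi$ in total variation.*

*(b) Suppose that $\lambda>0$. Then w.h.p. $S_N=\emptyset$, and $(\chi_{mN})_{m\ge0}$ fails to converge for Lebesgue-a.e. $\chi_0\in\mathcal X$.*

*(c) Suppose that $\mathcal X\subseteq B_R$. Whatever the value of $\lambda$, for every $N\ge k$ and every Borel set $A\subseteq\mathcal X$,*

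$$\mathbb E\,\#(S_N\cap A)\le2^d\Big(\pi(A)+K_R\int_A\tau_{N-k}(y)\,dy\Big).$$

For non-degenerate risks, small learning rates give a negative exponent.

**Proposition 2.2.** *Let $f_z\in C^3$, and suppose there are $c,L>0$ such that for all $z$ and $x$*

$$|\nabla f_z(0)|,\ \|\nabla^2f_z(x)\|,\ \|\nabla^3f_z(x)\|\le L,\qquad x^\top\nabla f_z(x)\ge c|x|^2-L.$$

*Suppose that at every critical point of the risk $V=\mathbb Ef_{z_0}$, both $\nabla^2V$ and $\operatorname{Cov}\nabla f_{z_0}$ are invertible. Then for all sufficiently small $h$ the maps $\mathrm{id}-h\nabla f_{z_n}$ satisfy (A1) and (A2), and $\lambda<0$ whenever (A4) holds.*

For the diffusion model we assume:

- **(V)** $\sigma$ is invertible, $V\in C^2$, and there are $c,L>0$ with $\|\nabla^2V(x)\|\le L$ and $x^\top\nabla V(x)\ge c|x|^2-L$ for all $x$.

We call $V$ *Morse* if its Hessian is invertible at every critical point. Let $p_T(x,y)$ be the transition density of the ordinary diffusion driven by $W$. Let $\mathbb E^{x\to y}$ denote expectation for its bridge on $[0,T]$. Along a path $X$, define $J_t$ by $\dot J_t=-\nabla^2V(X_t)J_t$ and $J_0=I$.

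**Theorem 2.3.** *Consider (1.3) under assumption (V), with $T=Nh$.*

*(a) Conditions (A1)–(A5) hold with $\mathcal X=\mathbb R^d$. If $\sigma=I$, then $\pi\propto e^{-2V/h}$. If in addition $V$ is Morse, then $\lambda<0$ for small $h$.*

*(b) For all $N$ and $h$ we have $\mathbb E\,\#(S_N\cap A)=\int_A\rho_T(x)\,dx$, where*

$$\rho_T(x)=p_T(x,x)\,\mathbb E^{x\to x}\big[\det(I-J_T)\,\mathbf 1\{J_T\text{ has spectral radius}\le1\}\big].$$

*If $V$ is strongly convex, then $X_t$ converges in distribution as $t\to\infty$, and the limit has density*

$$\rho_T(x)=\sum_{j=0}^d(-1)^j\,p_T(x,x)\,\mathbb E^{x\to x}\big[\operatorname{tr}\wedge^jJ_T\big].\tag{2.2}$$

*(c) Let $\sigma=I$ and let $V$ be Morse. Let $0=\mu_0<\mu_1\le\dots$ be the eigenvalues of $-\frac h2\Delta+\nabla V\cdot\nabla$ in $L^2(\pi)$. As $h\to0$ and $T\to\infty$, at any relative speed,*

$$\int|\rho_T(x)-p_T(x,x)|\,dx\to0\qquad\text{and}\qquad\mathbb E\,\#S_N=\sum_{j\ge0}e^{-\mu_jNh}+o(1).$$

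We make three comments on these statements.

First, the bound on $h$ in Proposition 2.2 does not depend on $N$. Theorem 2.1 therefore covers the regime $Nh\to\infty$. Its assertions about $S_N$ concern all initializations at once.

Second, take $V(x)=\frac12(x-\theta)^\top\kappa(x-\theta)$ and $\sigma=\sigma_\varepsilon\sqrt\kappa$. Then $J_T=e^{-\kappa T}$, and (2.2) is the normal density with mean $\theta$ and covariance

$$\tfrac12h\sigma_\varepsilon^2(I-e^{-2\kappa T})(I-e^{-\kappa T})^{-2}=\tfrac12h\sigma_\varepsilon^2\coth(\kappa T/2).$$

This is [1, Theorem 2.1 (a)]. For general $V$ and $\sigma=I$, the right side of (2.2) is the local heat supertrace of the Witten Laplacian [20].

Third, Theorem 2.3 (c) shows how the sample size removes traps. Let $V$ have $n_0$ local minima with distinct values. Let $\delta_1\ge\dots\ge\delta_{n_0-1}$ be the depths of the non-global ones, that is, the least rise in $V$ needed to reach a lower minimum. For generic smooth $V$ one has $\frac h2\log\mu_j\to-\delta_j$ for $1\le j<n_0$, see [4]. Whenever these asymptotics hold and $\frac h2\log N\to\delta\in(0,\infty)\setminus\{\delta_1,\dots,\delta_{n_0-1}\}$, we obtain

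$$\mathbb E\,\#S_N\to1+\#\{j:\delta_j>\delta\}.\tag{2.3}$$

# 3 Cycles of epoched dynamics

We will use the following symmetry repeatedly. Write $\Phi_N=\Psi\circ\Phi_j$. Then $\Phi_j\circ\Psi$ is the epoch map of the *rotated* sequence $(\varphi_j,\dots,\varphi_{N-1},\varphi_0,\dots,\varphi_{j-1})$, which is again i.i.d. If $x$ is fixed by $\Phi_N$, then $\Phi_j(x)$ is fixed by the rotated map, and the two Jacobians have the same eigenvalues.

## 3.1 A transfer principle

In this subsection we assume (A1)–(A4) and $N\ge k$. Define

$$w(x)=\frac1{|\det(I-D\Phi_N(x))|}\in(0,\infty],\qquad\mathcal M_N(A)=\sum_{x\in A:\ \Phi_N(x)=x}w(x).$$

These weights are familiar from periodic orbit theory, see e.g. [5]. They are useful here because

$$w(x)\ge2^{-d}\qquad\text{for every }x\in S_N.\tag{3.1}$$

The next lemma is the elementary half of the counting formula behind the Kac-Rice method [3].

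**Lemma 3.1.** *For every open set $U$,*

$$\mathcal M_N(U)\le\liminf_{r\to0}\frac{\operatorname{vol}\{y\in U:|\Phi_N(y)-y|<r\}}{\operatorname{vol}B_r}.$$

*Proof.* Near a fixed point $x$, substitute $y=x+rv$. By Fatou's lemma, any neighbourhood of $x$ contributes at least

$$\operatorname{vol}\{v:|(I-D\Phi_N(x))v|<1\}/\operatorname{vol}B_1=w(x)$$

to the lower limit. This includes the case $w(x)=\infty$. Sum over any finite collection of fixed points, using disjoint neighbourhoods. □

Set $H=\Phi_{N-k}$ and $U_R=\{x:|x|<R,\ |H(x)|<R\}$. Call a random set $A$ *admissible* if $\mathbf 1_A(x)$ is a measurable function of $(x,\varphi_0,\dots,\varphi_{N-k-1})$.

**Lemma 3.2.** *Almost surely $\Phi_N$ has finitely many fixed points. They all lie in $U_R$ with probability at least $1-C_0/R$, where $C_0=2\mathbb Eb_0/(1-a)$. For admissible $A$,*

$$\mathbb E\,\mathcal M_N(A\cap U_R)\le K_R\,\mathbb E\operatorname{vol}(A\cap B_R).\tag{3.2}$$

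*For deterministic Borel sets $A$,*

$$\mathbb E\,\mathcal M_N(A\cap U_R)\le\pi(A)+K_R\int_{A\cap B_R}\tau_{N-k}(y)\,dy.\tag{3.3}$$

*Proof.* By (A2), every fixed point satisfies

$$|x|\le(1-a^N)^{-1}\sum_{n<N}a^{N-1-n}b_n.$$

The right side has mean $C_0/2$. By rotation, $|H(x)|$ obeys a bound with the same law. Markov's inequality gives the claim about $U_R$.

Define

$$\psi_{y,r}(v)=\mathbf 1_{B_R}(v)\,P^k(v,B_r(y))/\operatorname{vol}B_r\in[0,K_R].$$

Freeze the first $N-k$ maps, and write $\mathbb E'$ for expectation over the last $k$. For open $O$, Lemma 3.1 and Fatou's lemma give

$$\mathbb E'\mathcal M_N(O\cap U_R)\le\liminf_{r\to0}\int_{O\cap B_R}\psi_{y,r}(H(y))\,dy\le K_R\operatorname{vol}(O\cap B_R).\tag{3.4}$$

In particular, $w$ is almost surely finite at all fixed points, so these are isolated. They form a compact set, which is therefore finite. Outer regularity extends the final bound in (3.4) to all Borel sets. Integrating over the frozen maps proves (3.2).

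By invariance of $\pi$,

$$\mathbb E\,\psi_{y,r}(H(y))\le\int\psi_{y,r}\,d\pi+K_R\tau_{N-k}(y)\le\frac{\pi(B_r(y))}{\operatorname{vol}B_r}+K_R\tau_{N-k}(y).$$

As $r\to0$, the first term on the right converges in $L^1(dy)$ to the density of $\pi$. Taking expectations in (3.4) and using Fatou's lemma proves (3.3) for open sets. Outer regularity gives the general case. □

Theorem 2.1 (c) follows from (3.1) and (3.3), since $\mathcal X\subseteq B_R$ implies $\mathcal X\subseteq U_R$.

**Proposition 3.3 (Transfer principle).** *Let $A_N\subseteq\mathcal X$ be admissible sets with $\mathbb P(y\in A_N)\to0$ for Lebesgue-a.e. $y\in\mathcal X$. Then w.h.p. $S_N\cap A_N=\emptyset$. Also, for each $x\in\mathcal X$, w.h.p. $\Phi_N(x)\notin A_N$.*

*Proof.* By dominated convergence, $v_N:=\mathbb E\operatorname{vol}(A_N\cap B_R)\to0$. By (3.1) and Lemma 3.2,

$$\mathbb P(S_N\cap A_N\ne\emptyset)\le2^dK_Rv_N+C_0/R.$$

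By (A3),

$$\mathbb P(\Phi_N(x)\in A_N)\le K_Rv_N+\frac2R\sup_n\mathbb E|\Phi_n(x)|,$$

and the supremum is finite by (A2). Let $N\to\infty$ and then $R\to\infty$. □

## 3.2 Equations driven by epoched Brownian motion

Now assume (V). Since the noise is additive, (1.3) can be solved path by path. Let $X^0_t(x)$ denote the gradient flow of $V$. Put $\omega=\sqrt h\sigma W$ and $Y=X-\omega$. On $[0,T]$ we have

$$\tfrac12\tfrac d{dt}|Y|^2\le-c|Y|^2+L+L|\omega||Y|.$$

Hence, with $C$ depending only on $c$ and $L$,

$$|X_t|\le e^{-ct/2}|X_0|+C\big(1+\sup_{s\le t}|\omega_s|\big).\tag{3.5}$$

**Lemma 3.4.** *For every $T>0$, the density $p_T$ is bounded, continuous and positive. For every measurable path functional $\Gamma\ge0$,*

$$\mathbb E\sum_{x:\,X_T(x)=x}\Gamma(X(x))=\int p_T(x,x)\,\mathbb E^{x\to x}\big[\Gamma\,|\det(I-J_T)|\big]\,dx,\tag{3.6}$$

*where $X(x)$ is the solution on $[0,T]$ started at $x$. Moreover, with $C_T$ independent of $h$,*

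$$p_T(x,y)\le C_Th^{-d/2}\exp\Big(-\frac{|y-X_T^0(x)|^2}{C_Th}\Big).\tag{3.7}$$

*Proof.* Choose $s\in(0,T]$ with $Ls\le1/4$. On $[0,T]$ write

$$W_t=\tilde W_t+\frac{(t-T+s)^+}sZ,\qquad Z=W_T-W_{T-s}.$$

Then $Z$ is independent of $\tilde W$ and has the $\mathcal N(0,sI)$ density $g_s$. For fixed $\tilde W$,

$$\partial_ZX_T=\Big(\frac1s\int_{T-s}^TJ_TJ_t^{-1}\,dt\Big)\sqrt h\,\sigma.$$

The matrix in parentheses is within $e^{1/4}-1<1/2$ of $I$. Hence $Z\mapsto X_T(x)$ is a diffeomorphism of $\mathbb R^d$. Let $z(x,y)$ be the value of $Z$ for which $X_T(x)=y$. It is $C^1$ in $(x,y)$. Put

$$q(x,y)=g_s(z(x,y))\big/\big|\det\partial_ZX_T\big|,$$

with the derivative evaluated at $Z=z(x,y)$.

A change of variables gives $p_T(x,y)=\mathbb E\,q(x,y)$. This function is bounded, continuous and positive. The same change of variables identifies the weakly continuous version of the bridge:

$$p_T(x,y)\,\mathbb E^{x\to y}\Gamma=\mathbb E\big[q(x,y)\,\Gamma(X(x))|_{Z=z(x,y)}\big].$$

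A point $x$ is fixed exactly when $Z=z(x,x)$. By implicit differentiation, the map $x\mapsto z(x,x)$ has Jacobian $(\partial_ZX_T)^{-1}(I-J_T)$. The area formula for this map, followed by expectation over $\tilde W$, gives (3.6).

Finally, Gronwall's inequality yields

$$|y-X^0_T(x)|\le C_T\sqrt h\,\big(\sup|\tilde W|+|z(x,y)|\big).$$

So one of the two terms in parentheses is at least $|y-X_T^0(x)|/(2C_T\sqrt h)$. Since $\sup|\tilde W|$ has Gaussian tails and $q\le Ch^{-d/2}g_s(z)$, this proves (3.7). □

# 4 Proof of the main results

We begin with a consequence of (A4). For $x\sim\pi$ independent of the maps, the sequence $(\Phi_n(x),\varphi_n)_{n\ge0}$ is stationary and mixing. Suppose that some property holds almost surely for this sequence. Then for every $x\in\mathcal X$,

$$\text{the property holds for }(\Phi_{j+n}(x),\varphi_{j+n})_{n\ge0}\text{ with probability at least }1-\tau_j(x).\tag{4.1}$$

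This lets us extend asymptotic statements from $\pi$-typical initial points to other ones.

## 4.1 Negative exponent

The next lemma is a version of known synchronization results [7, 14, 17]. We prove it under our assumptions.

**Lemma 4.1.** *Assume (A1)–(A5), and let $0<\beta<-\lambda$ and $x,y\in\mathcal X$. Almost surely there is $r>0$ with*

$$\limsup_n\frac1n\log\sup_{B_r(x)}\|D\Phi_n\|<-\beta,\tag{4.2}$$

*and almost surely*

$$\limsup_n\frac1n\log|\Phi_n(x)-\Phi_n(y)|<-\beta.\tag{4.3}$$

*Proof.* Fix $\beta'\in(\beta,-\lambda)$. By the definition of $\lambda$ and monotone convergence, there are $q\in\mathbb N$ and $\eta>0$ with

$$\int\mathbb E\log\sup_{B_\eta(v)}\|D\Phi_q\|\,\pi(dv)<-\beta'q.$$

Let $M_j$ be the supremum of $\|D(\varphi_{(j+1)q-1}\circ\dots\circ\varphi_{jq})\|$ over $B_\eta(\Phi_{jq}(x))$. By the ergodic theorem and (4.1), there is almost surely a finite $C\ge1$ with

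$$M_0\cdots M_{j-1}\le Ce^{-\beta'qj}\qquad\text{for all }j.$$

Take $r=\eta/C$. By induction on $j$, we have $\|D\Phi_{jq}\|\le Ce^{-\beta'qj}$ on $B_r(x)$, and $\Phi_{jq}(B_r(x))\subseteq B_\eta(\Phi_{jq}(x))$. Since $\log^+L_n=o(n)$ almost surely, (4.2) follows.

Choose $\epsilon>0$ such that (4.2) holds for the ball $B_\epsilon(o)$ with probability at least $1/2$. Let $s(x,y)$ be the probability of (4.3). Let $u(x,y)$ be the probability that both trajectories are in $B_\epsilon(o)$ at some common time. The strong Markov property gives $s\ge u/2$. The function $u$ is lower semicontinuous, and it is positive by (A5). Hence $s$ is bounded away from zero on bounded subsets of $\mathcal X^2$.

By (A2) and Fatou's lemma, $\liminf_n(|\Phi_n(x)|+|\Phi_n(y)|)<\infty$ almost surely. Thus $s(\Phi_n(x),\Phi_n(y))$ does not tend to zero. By Lévy's zero-one law it converges to the indicator of (4.3), which must therefore equal one. □

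*Proof of Theorem 2.1 (a).* Fix $\beta'\in(\beta,-\lambda)$ and put $\epsilon_N=\frac12e^{-\beta N}$. Consider the admissible set

$$G_N=\Big\{y\in\mathcal X:\ \sup_{B_{2/N}(y)}\|DH\|\le e^{-\beta'N},\ \ |H(y)-H(\chi_0)|\le e^{-\beta'N}\Big\}.$$

By Lemma 4.1, $\mathbb P(y\in G_N)\to1$ for every $y\in\mathcal X$. Apply Proposition 3.3 to $\mathcal X\setminus G_N$, and note that the law of $L_{N-k}\cdots L_{N-1}$ does not depend on $N$. We find that w.h.p.

$$\chi_N\in G_N,\qquad S_N\subseteq G_N,\qquad L_{N-k}\cdots L_{N-1}\,e^{-\beta'N}\le\epsilon_N.$$

We work on this event, with $N$ large.

Let $Q$ be the closed ball of radius $1/N$ around $\chi_N$. The map $\Phi_N$ is $\epsilon_N$-Lipschitz on $Q$, and

$$|\Phi_N(\chi_N)-\chi_N|=|\Phi_N(\chi_N)-\Phi_N(\chi_0)|\le\epsilon_N.$$

So $\Phi_N$ is a contraction of $Q$ into itself. Its unique fixed point $\xi\in Q$ satisfies

$$|\chi_{mN}-\xi|\le\frac{\epsilon_N^m}{1-\epsilon_N}\le e^{-\beta mN},\qquad m\ge1.$$

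In particular $\xi\in\mathcal X$, and so $\xi\in S_N$. Conversely, every $x\in S_N$ lies in $G_N$, so

$$|x-\chi_N|=|\Phi_N(x)-\Phi_N(\chi_0)|\le\epsilon_N.$$

Hence $x\in Q$ and $x=\xi$.

Define $\xi_N$ as the element of $S_N$ when $\#S_N=1$, and as $o$ otherwise. On the event above, $w(\xi_N)\ge(1+\epsilon_N)^{-d}$. Lemma 3.2 now gives, uniformly over Borel sets $A\subseteq\mathcal X$,

$$\mathbb P(\xi_N\in A)\le(1+\epsilon_N)^d\Big(\pi(A)+K_R\int_{\mathcal X\cap B_R}\tau_{N-k}(y)\,dy\Big)+\frac{C_0}R+o(1).$$

Letting $N\to\infty$ and then $R\to\infty$ shows that $\sup_A(\mathbb P(\xi_N\in A)-\pi(A))\to0$. This is convergence in total variation. □

## 4.2 Positive exponent

A positive exponent makes the norm of a typical Jacobian large, whereas stability depends on its eigenvalues. For i.i.d. matrices the two are compared in [2]. Here the matrices are dependent and the orbit is required to close up. We cut the cycle into three arcs and control every junction by rotation. The final algebraic step is a version of the avalanche principle of Goldstein and Schlag [9].

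*Proof of Theorem 2.1 (b).* *Step 1: typical points.* Let $s_1\ge\dots\ge s_d$ denote singular values. Kingman's subadditive ergodic theorem, applied to exterior powers, gives constants $\lambda=\lambda_1\ge\dots\ge\lambda_d\ge-\infty$ such that for $\pi$-a.e. $x$, almost surely,

$$\frac1n\log s_i(D\Phi_n(x))\to\lambda_i,\qquad1\le i\le d.\tag{4.4}$$

By (A1), each $\varphi_n$ is a local diffeomorphism off a closed null set. Preimages of null sets under $\varphi_n$ are therefore null. By Fubini's theorem, for Lebesgue-a.e. $x$ all the matrices $D\Phi_j(x)$ are almost surely invertible. A fixed invertible factor does not change the limits in (4.4). By (4.1), it follows that (4.4) holds almost surely for Lebesgue-a.e. $x\in\mathcal X$.

Let $r\ge1$ be the number of positive exponents. Put $\Lambda=\lambda_1+\dots+\lambda_r$ and $\epsilon=\lambda_r/30$. The norm of $\wedge^rD\Phi_n(x)$ has exponential rate $\Lambda$. Its second singular value is $s_1\cdots s_{r-1}s_{r+1}$, which has rate at most $\Lambda-30\epsilon$. If $r=d$, we read this second singular value as zero.

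*Step 2: three arcs.* Let $t_i=\lfloor iN/3\rfloor$. For $x\in\mathcal X$ and $i=1,2,3$ set

$$A_i=e^{-\Lambda N/3}\wedge^rD(\varphi_{t_i-1}\circ\dots\circ\varphi_{t_{i-1}})\big(\Phi_{t_{i-1}}(x)\big),\qquad A_4=A_1.$$

We claim that w.h.p., for all $x\in S_N$ and $i=1,2,3$,

$$\|A_i\|\le e^{\epsilon N},\qquad s_2(A_i)\le e^{-9\epsilon N},\qquad\|A_{i+1}A_i\|\ge e^{-\epsilon N}.\tag{4.5}$$

For $i=1$ these conditions involve only the first $t_2$ maps, and $t_2\le N-k$ for large $N$. By Step 1 they hold w.h.p. for a.e. deterministic $x\in\mathcal X$. Proposition 3.3 extends them to all $x\in S_N$. For $i=2,3$, apply the same argument to the sequence rotated by $t_{i-1}$, for which $\Phi_{t_{i-1}}(x)$ is a stable cycle. This proves the claim.

*Step 3: the trace.* Suppose that $x\in S_N$ satisfies (4.5) and that $N$ is large. Let $R_i$ be a best rank-one approximation of $A_i$, with $R_4=R_1$. Then

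$$\|R_i\|\le e^{\epsilon N},\qquad\|R_{i+1}R_i\|\ge e^{-\epsilon N}-2e^{-8\epsilon N}\ge\tfrac12e^{-\epsilon N}.$$

Writing $R_i=\|R_i\|u_iv_i^\top$ with unit vectors $u_i,v_i$, we find

$$|\operatorname{tr}R_3R_2R_1|=\prod_{i=1}^3\|R_i\|\,|v_{i+1}^\top u_i|=\prod_{i=1}^3\frac{\|R_{i+1}R_i\|}{\|R_i\|}\ge\tfrac18e^{-6\epsilon N}.$$

Since $\|A_3A_2A_1-R_3R_2R_1\|\le3e^{-7\epsilon N}$, it follows that

$$|\operatorname{tr}\wedge^rD\Phi_N(x)|\ge\tfrac1{16}e^{(\Lambda-6\epsilon)N}.$$

At a stable cycle the left side is at most $\binom dr$. This is a contradiction, so w.h.p. $S_N=\emptyset$.

*Step 4: non-convergence.* If $\chi_{mN}$ converges, its limit is one of the finitely many cycles. It remains to recall why an unstable cycle $x$ attracts only a null set.

Let $M=D\Phi_N(x)$. Split $\mathbb R^d=E^u\oplus E^c$ into the invariant subspaces for eigenvalues of modulus $>1$ and $\le1$. Choose norms and $\eta>0$ such that $|Mv|\ge(1+3\eta)|v|$ on $E^u$ and $|Mv|\le(1+\eta)|v|$ on $E^c$. Use the maximum of the two norms on $\mathbb R^d$. Let $Q$ be a closed ball around $x$ on which $\|D\Phi_N-M\|\le\eta$.

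Suppose that the difference $v$ of two points of $Q$ satisfies $|v^u|\ge|v^c|$. Then the difference $\bar v$ of their images satisfies

$$|\bar v^u|\ge(1+2\eta)|v^u|\ge|\bar v^c|.$$

Hence the closed set of points whose orbit stays in $Q$ meets each translate of $E^u\ne\{0\}$ at most once. It is null by Fubini's theorem. Its preimages under the iterates of $\Phi_N$ are null as well, and they cover all points attracted to $x$. □

## 4.3 Small learning rates

That stationary laws avoid noisy saddle points is classical, see [8]. We include the short argument needed here.

*Proof of Proposition 2.2.* For $h<1/L$ the Jacobians are bounded and invertible, which gives (A1). For small $h$ we also have $|\varphi_0(x)|^2\le(1-ch)|x|^2+Ch$. This gives (A2), and it shows that all invariant laws $\pi_h$ are supported in one fixed ball.

Stationarity and Taylor's formula for $V$ give $\int|\nabla V|^2d\pi_h=O(h)$. The critical points are non-degenerate and form a finite set $\mathcal C$. Therefore

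$$\int\operatorname{dist}(x,\mathcal C)^2\,\pi_h(dx)=O(h).$$

Fix $x_*\in\mathcal C$, and put $\kappa=\nabla^2V(x_*)$ and $\Sigma=\operatorname{Cov}\nabla f_{z_0}(x_*)$. Restrict $\pi_h$ to a small ball around $x_*$ and rescale by $v=(x-x_*)/\sqrt h$. The resulting measures have bounded second moments, so they are tight. By stationarity and Taylor's formula, every subsequential limit $\nu$ satisfies

$$\int\Big(-(\kappa v)^\top\nabla\psi+\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi)\Big)d\nu=0,\qquad\psi\in C_c^\infty.$$

Since $\nu$ has a finite second moment, a cutoff extends this identity to $\psi(v)=(e^\top v)^2$. If $e$ is an eigenvector of $\kappa$ with negative eigenvalue, the integrand is at least $e^\top\Sigma e>0$, so $\nu=0$. Thus $\pi_h$ concentrates on the local minima as $h\to0$.

Let $n=\lfloor1/h\rfloor$. For $x$ in a bounded set and $j\le n$, the pair $(\Phi_j(x),D\Phi_j(x))$ stays bounded. It follows the Euler scheme for the gradient flow and its linearization, up to martingale differences of size $O(h)$. By Doob's and Gronwall's inequalities, $D\Phi_n(x)\to DX_1^0(x)$ in probability, uniformly in such $x$. Also $\big|\log\|D\Phi_n\|\big|\le2L$ for small $h$. Hence

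$$n\lambda\le\int\mathbb E\log\|D\Phi_n\|\,d\pi_h=\int\log\|DX_1^0\|\,d\pi_h+o(1).$$

The last integrand is continuous, and at each local minimum it equals $\log\|e^{-\kappa}\|<0$. So $\lambda<0$ for small $h$. □

## 4.4 The diffusion model

*Proof of Theorem 2.3 (a).* The solution maps are $C^1$ diffeomorphisms with $L_n\le e^{Lh}$, which gives (A1). Estimate (3.5) gives (A2). Lemma 3.4 gives (A3) and (2.1), and hence (A4).

For (A5) we use a control argument in the spirit of [7]. Solutions depend continuously on the driving path, and Wiener measure has full support. So it suffices to find one continuous driving path that brings both solutions near $o=0$.

Since $\sigma$ is invertible, we may prescribe the first solution $X$ freely. The difference $v$ of the two solutions obeys $\dot v=\nabla V(X-v)-\nabla V(X)$, so $|\dot v|\le L|v|$. We can therefore move $X$ quickly to any point while changing $v$ as little as we wish.

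Let $v_*$ have minimal norm in the closure of the set of attainable differences, and suppose that $v_*\ne0$. By (V), $v_*^\top(\nabla V(nv_*)-\nabla V(0))>0$ for large $n$. By telescoping, some point $p=jv_*$ satisfies

$$v_*^\top\big(\nabla V(p)-\nabla V(p-v_*)\big)>0.$$

Holding $X$ at $p$ for a short time then takes every difference close to $v_*$ to one of norm less than $|v_*|$. This is a contradiction, so $v$ can be made arbitrarily small. Moving $X$ to $0$ and waiting for the next multiple of $h$ proves (A5).

For $\sigma=I$ the diffusion is reversible with respect to $\pi\propto e^{-2V/h}$. Let $\underline\kappa(x)$ be the smallest eigenvalue of $\nabla^2V(x)$. Then

$$\log\|J_t\|\le-\int_0^t\underline\kappa(X_s)\,ds,\tag{4.6}$$

and so $\lambda\le-h\int\underline\kappa\,d\pi$. As $h\to0$, $\pi$ concentrates on the global minima. If $V$ is Morse, then $\underline\kappa>0$ there. □

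*Proof of Theorem 2.3 (b).* If $J_T$ has spectral radius at most one, then $0\le\det(I-J_T)\le2^d$. The formula for $\mathbb E\,\#(S_N\cap A)$ is therefore a case of (3.6).

Let $V$ be strongly convex. By (4.6), all solutions approach each other exponentially fast. So there is exactly one cycle, it is stable, and it has density $\rho_T$, in which the indicator equals one. The expansion $\det(I-J)=\sum_j(-1)^j\operatorname{tr}\wedge^jJ$ gives (2.2).

Let $X^*$ be the periodic solution through the cycle. For each $t$, the point $X_t^*$ is the cycle for the driving path $(\hat W^T_{t+s}-\hat W^T_t)_{s\le T}$. This path is again a Brownian motion, so $X_t^*$ has density $\rho_T$. Since $|X_t-X_t^*|\to0$, the claim follows. □

*Proof of Theorem 2.3 (c).* *Step 1: fixed time.* Fix $t>0$, and let $\mathcal C$ be the finite set of critical points. We have

$$|x-X_t^0(x)|\ge c_t\operatorname{dist}(x,\mathcal C)$$

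for some $c_t>0$. Near $\mathcal C$ this holds because $I-e^{-t\nabla^2V}$ is invertible on $\mathcal C$. Near infinity it follows from (3.5) with $\omega=0$. In between it holds because a gradient flow has no non-constant periodic orbit. By (3.7),

$$p_t(x,x)\le Ch^{-d/2}\sum_{x_*\in\mathcal C}e^{-|x-x_*|^2/(Ch)}.\tag{4.7}$$

Fix $x_*\in\mathcal C$ with Hessian $\kappa$, and rescale by $v=(x-x_*)/\sqrt h$. The rescaled drift converges in $C^1_{\rm loc}$ to $-\kappa v$, with derivative bounded by $L$. Hence the function $q$ from the proof of Lemma 3.4, formed for the rescaled equation, converges pointwise and boundedly.

It follows that $h^{d/2}p_t(x_*+\sqrt hv,x_*+\sqrt hv)$ converges to the diagonal of the Ornstein-Uhlenbeck kernel. That diagonal is a centred Gaussian density evaluated at $(I-e^{-t\kappa})v$. By (4.7) and dominated convergence, as $h\to0$,

$$p_t(x,x)\,dx\longrightarrow\sum_{x_*\in\mathcal C}\frac{\delta_{x_*}}{|\det(I-e^{-t\nabla^2V(x_*)})|}\quad\text{weakly},\tag{4.8}$$

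where $\delta_{x_*}$ is the Dirac mass. As $t\to\infty$, these weights tend to one at local minima and to zero at all other critical points.

*Step 2: all larger times.* By reversibility, $\int p_t(x,x)\,dx$ is the squared Hilbert-Schmidt norm of the semigroup at time $t/2$. It is finite by (4.7). Hence there is an orthonormal eigenbasis $(e_j)$ of $L^2(\pi)$, and

$$p_t(x,x)\,dx=\sum_je^{-\mu_jt}e_j(x)^2\,\pi(dx).\tag{4.9}$$

This measure decreases in $t$.

Let $O$ be a union of small balls around the local minima, on which $\underline\kappa\ge c_0>0$. Compare time $T$ with a fixed time $t$ in (4.8), and then let $t\to\infty$. As $h\to0$ and $T\to\infty$, the integral $\int p_T(x,x)\,dx$ stays bounded, and

$$\int_{O^c}p_T(x,x)\,dx\to0.\tag{4.10}$$

*Step 3: most loops are contracting.* Consider the finite measure $\mathbb Q=\int p_T(x,x)\,\mathbb P^{x\to x}dx$ on paths. By the Chapman-Kolmogorov equation, its marginal at each time is $p_T(x,x)\,dx$. Let $\vartheta$ be the fraction of $[0,T]$ that a path spends outside $O$. By (4.10), $\int\vartheta\,d\mathbb Q\to0$.

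If $\vartheta\le\vartheta_0:=c_0/(2c_0+2L)$, then (4.6) gives $\|J_T\|\le e^{-c_0T/2}$. Therefore

$$\int|\rho_T(x)-p_T(x,x)|\,dx\le\big((1+e^{-c_0T/2})^d-1\big)\int p_T(x,x)\,dx+2^d\,\mathbb Q(\vartheta>\vartheta_0)\to0.$$

Integrating (4.9) gives the formula for $\mathbb E\,\#S_N$. □

To deduce (2.3), note that $\mu_j\to0$ for $j<n_0$ under the hypothesis made there. By (4.8) and (4.9), $\limsup_{h\to0}\sum_{j\ge n_0}e^{-\mu_jt}$ is arbitrarily small for large $t$. By monotonicity, these terms are negligible at time $T$. For $1\le j<n_0$, the term $e^{-\mu_jNh}$ tends to one if $\delta_j>\delta$ and to zero if $\delta_j<\delta$.

# 5 Examples

In both examples $\mathcal X=\mathbb R^d$, the weight decay is $\gamma>0$, the learning rate satisfies $0<h<1/\gamma$, and $a=1-h\gamma$.

## 5.1 Generalized linear models

Consider the model $y=g(\theta^\top u)+\varepsilon$ from [1], now with a nonlinear link and the loss

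$$f_{(u,y)}(x)=\tfrac12(g(x^\top u)-y)^2+\tfrac\gamma2|x|^2.$$

Let $g$ be real analytic with $g'>0$, and let $g$ and its first three derivatives be bounded. The logistic function and $\tanh$ qualify. Let $u$ take values in the unit ball, with a density bounded above and away from zero there. Let $\varepsilon$ be bounded, independent of $u$, and have a bounded density.

**Proposition 5.1.** *Conditions (A1)–(A5) hold for every $h\in(0,1/\gamma)$.*

*Proof.* We have $\varphi_0(x)=ax+su$, where $s=h(y-g(x^\top u))g'(x^\top u)$ is bounded by a constant $s_*$. This gives (A2). With positive probability the first $n$ inputs have norm at most $\eta$, and then

$$|\Phi_n(x)|\le a^n|x|+\frac{s_*\eta}{1-a}\qquad\text{for all }x.\tag{5.1}$$

This gives (A5) with $o=0$.

The Jacobian is bounded. Its determinant is $a^{d-1}(a-h|u|^2\ell''(x^\top u))$, where $\ell=\frac12(g-y)^2$. Since $\ell$ is bounded, the analytic function $\ell''$ is not a positive constant. This gives (A1).

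For $x$ in a bounded set, the conditional density of $s$ given $u$ is uniformly bounded. So the density of $su$ at $v$ is at most

$$C\int_{|v|\le|s|\le s_*}|s|^{-d}\,ds\le C'|v|^{1/2-d}\,\mathbf 1\{|v|\le s_*\}.$$

The right side lies in $L^{k/(k-1)}$ for $k=2d+1$. Trajectories started in $B_R$ stay in a bounded set. Hence the $k$-step density is dominated by a translate of a convolution of $k$ rescaled copies of this function. Young's inequality gives (A3).

Finally, for fixed $x$ and $\varepsilon$, the map $u\mapsto su$ has Jacobian $h\varepsilon g'(0)I$ at $u=0$. Apply the inverse function theorem, uniformly for $|x|\le1$ and $|\varepsilon|$ bounded away from zero. It shows that the law of $su$ dominates a fixed multiple of Lebesgue measure on some ball $B_{2r}$ with $r\le1$. Thus $P(x,\cdot)$ dominates that multiple of Lebesgue measure on $B_r$, for all $x\in B_r$. Together with (5.1), this gives (2.1) and hence (A4). □

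The gradient has a density, so its covariance is invertible. If the risk is Morse, Proposition 2.2 therefore applies. In that case the conclusions of Theorem 2.1 (a) hold for every sufficiently small $h$.

## 5.2 An explicit transition

Let

$$f_z(x)=\tfrac\gamma2|x|^2+\cos(u^\top x+\alpha)+\zeta^\top x,\qquad z=(u,\alpha,\zeta).$$

Here $u$ is uniform on the unit sphere, $\alpha$ is uniform on $[0,2\pi]$, $\zeta$ is standard normal, and the three are independent. The risk is the strongly convex function $\frac\gamma2|x|^2$.

Conditions (A1) and (A2) are immediate, and the Gaussian term gives (A3) and (2.1). For (A5), note that for any $x,y,u$ some $\alpha$ satisfies $\sin(u^\top x+\alpha)=\sin(u^\top y+\alpha)$. Such a step multiplies $x-y$ by $a$, and $\zeta$ can be chosen to send $x$ to $0$. Repeating this step and using continuity gives (A5).

Because the phase is uniform, the Jacobians along a trajectory of (1.2) are i.i.d. copies of $aI+h\cos(\alpha)uu^\top$. Their law is invariant under orthogonal conjugation. So $\log|D\Phi_n(x)v|$ is a random walk for every $v\neq0$, and

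$$\lambda=\tfrac12\,\mathbb E\log\big(a^2+(2ah\cos\alpha+h^2\cos^2\alpha)u_1^2\big).$$

For $d=1$ this equals $\log(h/2)$ if $h\ge a$, and it is negative if $h<a$. Thus for $\gamma<1/2$ there is a sharp threshold: Theorem 2.1 (a) applies for $h<2$, and Theorem 2.1 (b) applies for $2<h<1/\gamma$.

For general $d$, take $\gamma=h^2$. Using $\mathbb Eu_1^2=1/d$ and $\mathbb Eu_1^4=3/(d(d+2))$, we get

$$\lambda=\frac{d-4}{4d(d+2)}h^2+O(h^3).$$

The critical dimension four is known from isotropic Brownian flows [13]. For $d\ge5$ and every sufficiently small $h$, SGDo with this weight decay therefore w.h.p. has no stable cycle, although the risk is strongly convex.

# 6 Conclusion and Outlook

Under (A1)–(A5), and provided that $\lambda\neq0$, the convergence of fixed-order SGDo on a large sample is decided by the sign of the Lyapunov exponent of infinite-data SGD. In the convergent case the stable cycle is unique, and its law is asymptotically the stationary law of that algorithm. For the epoched diffusion, the formula of [1] is the quadratic case of a supertrace formula valid for strongly convex risks satisfying (V). For Morse risks with isotropic noise, small learning rates and long epochs, the heat trace counts the stable cycles in expectation.

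Several questions remain open. We have not treated $\lambda=0$, and Theorem 2.1 (a) and (b) give no rate for the probabilities involved. Our cycles last one epoch, so the results do not exclude stable orbits with a period of several epochs. Excluding those would call for a version of Proposition 3.3 for several trajectories driven by the same data. Finally, Theorem 2.3 (c) is proved for the diffusion model only, and it would be useful to have its analogue for the iteration (1.1).
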